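# Efficient estimation of the tail parameter of limit order microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest asymptotic variance for estimating the tail parameter $\alpha$ of Gamma distributed limit order microstructure noise, and construct an estimator that attains it for every $\alpha>0$. For $\alpha\le2$, the estimator is as accurate as maximum likelihood based on the unobserved noise. For $\alpha>2$, the latent price causes an explicit and unavoidable loss. The variance is always below that of the moment estimator of Bibinger, Grüber and Jirak (2026), by a factor of about 21 at $\alpha=1$. The central limit theorem allows arbitrary semimartingale prices, an unknown stochastic noise scale and observation times without a mesh condition. More generally, it holds when the squared increments of price and scale sum to $o(\sqrt n)$, and this condition is sharp.

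*Keywords:* Asymptotic efficiency, Gamma distribution, High-frequency data, One-sided noise

## 1. Introduction

Bibinger, Jirak and Reiß (2016) describe logarithmic ask quotes by
$$
Y_i=X_{t_i^n}+\epsilon_i,\qquad i=0,\dots,n, \tag{1}
$$
with a latent semimartingale $(X_t)_{t\in[0,1]}$ and independent i.i.d. errors $\epsilon_i\ge0$, called limit order microstructure noise (LOMN). How well the price can be recovered depends on the exponent $\alpha$ in $\mathbb P(\epsilon_i\le x)\asymp x^\alpha$, $x\downarrow0$. Bibinger, Grüber and Jirak (2026) take $\epsilon_i\sim\Gamma(\alpha,\beta)$ and estimate $\alpha$ from the first two absolute moments of the returns. Their Theorem 1 gives $\sqrt n(\hat\alpha-\alpha)\overset d\to\mathcal N(0,\operatorname{AVAR}(\alpha))$ with an explicit variance. To our knowledge, this is the best available result for the problem.

If $X$ is an unknown constant, (1) is the three-parameter Gamma model. It is classical that this model is regular for $\alpha>2$, whereas for $\alpha\le2$ the unknown endpoint has no first-order effect on inference for the other parameters; see Smith (1985). For a varying boundary, Jirak, Meister and Reiß (2014) estimate the exponent nonparametrically as a step towards adaptive regression. Drees, Neumeyer and Selk (2019) show that residuals can replace the errors in the full empirical process if the boundary has Hölder smoothness $\gamma>1$ and $1/\gamma<\alpha<2-1/\gamma$. This excludes Brownian prices.

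We show that the optimal variance for a constant boundary remains attainable for any semimartingale boundary. Our estimator satisfies
$$
\sqrt n(\hat\alpha^*-\alpha)\overset d\to\mathcal N\big(0,1/I(\alpha)\big),\qquad
I(\alpha)=\psi'(\alpha)-\frac1\alpha-\frac{(\alpha-2)_+}{2\alpha(\alpha-1)^2}, \tag{2}
$$
where $\psi$ is the digamma function and the last term is zero for $\alpha\le2$. Theorem 1 proves (2) in a larger model than (1). Theorem 2 shows that the variance is optimal, and Theorem 3 that the condition on the price cannot be relaxed. Section 5 compares $1/I$ with $\operatorname{AVAR}$.

## 2. Model with Stochastic Noise Scale

For observation times $0\le t_0^n<\dots<t_n^n\le1$, write $X_i=X_{t_i^n}$ and $s_i=s_{t_i^n}$. We observe
$$
Y_i=X_i+s_iZ_i,\qquad Z_i\overset{\text{i.i.d.}}\sim\Gamma(\alpha,1), \tag{3}
$$
where $(Z_i)$ is independent of the pair $(X,s)$ and $s$ is positive. The Gamma model above is the case $s\equiv1/\beta$. A stochastic scale of this type is used for centred noise by Jacod, Li and Zheng (2017). Let $\Delta_iX=X_i-X_{i-1}$, and likewise for other sequences. The law of $(X,s)$ may depend on $n$.

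**Assumption 1.** For a deterministic sequence $1\le q_n=o(n)$,
$$
\max_i\,(s_i+1/s_i)=O_{\mathbb P}(1),\qquad Q_n:=\sum_{i=1}^n\big((\Delta_iX)^2+(\Delta_is)^2\big)=O_{\mathbb P}(q_n).
$$

If $X$ and $s$ are semimartingales with $\inf_ts_t>0$, this holds with $q_n=1$ for all deterministic observation times. Indeed, a semimartingale is the sum of a process of finite variation and a locally square-integrable martingale. The first contributes at most its squared total variation, and the second has orthogonal increments after localization. For $H$-Hölder paths and mesh $O(n^{-1})$, one can take $q_n=\max(1,n^{1-2H})$. This is $o(\sqrt n)$ if $H>1/4$.

Throughout, the true shape is a sequence $\alpha_n\to\alpha\in(0,\infty)$, so that all results are uniform on compact sets of shapes. We fix a compact interval $A\subset(0,\infty)$ with $\alpha$ in its interior, and write $\mathbb E_a$ for expectation under shape $a$. In the proofs of Section 3, $(X_i,s_i)$ is a deterministic array with
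$$
K^{-1}\le s_i\le K,\qquad Q_n\le Kq_n, \tag{4}
$$
for some $K\ge1$. Constants $C$ depend only on $A$ and $K$, and all remainders are uniform over these arrays. Conditioning on $(X,s)$ and letting $K\to\infty$ then gives the results under Assumption 1.

## 3. Efficient Parameter Estimation

For $a>0$, set
$$
\phi_a(x)=\log x+b(a)x+\frac{c(a)}x,\qquad b(a)=-\frac1{\max(a,2a-2)},\qquad c(a)=\frac{(a-2)_+}2,
$$
and $\ell_a=\phi_a-\mathbb E_a\phi_a(Z)$. For $Z\sim\Gamma(a,1)$ we have $\operatorname{Var}(\log Z)=\psi'(a)$, $\operatorname{Cov}(\log Z,Z)=1$ and $\operatorname{Var}(Z)=a$. If $a>2$, then also
$$
\operatorname{Cov}(\log Z,Z^{-1})=\frac{-1}{(a-1)^2},\quad
\operatorname{Cov}(Z,Z^{-1})=\frac{-1}{a-1},\quad
\operatorname{Var}(Z^{-1})=\frac1{(a-1)^2(a-2)}.
$$
It follows that $\ell_a(Z)$ is uncorrelated with $Z$, and with $1/Z$ if $a>2$. Moreover,
$$
\mathbb E_a\ell_a(Z)^2=\operatorname{Cov}_a(\ell_a(Z),\log Z)=I(a)>0. \tag{5}
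$$
Thus $\ell_a$ is the score for the shape after projecting out the score for the scale and, if $a>2$, the score for the location.

We cannot evaluate $\ell_a$ at estimated residuals, since it is singular at zero and residuals may be negative. For $0<\delta\le1$, let
$$
r(x)=\begin{cases}\delta+x,&x\ge0,\\ \delta+\frac\delta2\tanh(2x/\delta),&x<0.\end{cases}
$$
Then $r\in C^2(\mathbb R)$, $r\ge\delta/2$, $|r'|\le1$ and $|r''|\le4/\delta$. With $M_j=M_j(a)=\mathbb E_a[Z(Z+\delta)^{-j}]$, define
$$
c_\delta(a)=\frac{M_2}{2M_3},\qquad b_\delta(a)=\frac{c_\delta(a)M_2-M_1}a,
$$
$$
\chi_a(x)=\log r(x)+\frac{c_\delta(a)}{r(x)},\qquad \phi_{a,\delta}(x)=\chi_a(x)+b_\delta(a)x.
$$

We remove price and scale by standardizing within short blocks. This use of invariance to eliminate nuisance parameters is familiar from marginal likelihood (Kalbfleisch and Sprott, 1970). On $\mathbb R^k$ we use the norm $\|y\|^2=k^{-1}\sum_iy_i^2$. For non-constant $y$ with mean $\bar y$, put
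$$
S(y)=\|y-\bar y\mathbf 1\|,\qquad R(y)=\frac{y-\bar y\mathbf 1}{S(y)},\qquad
H_a(y)=\frac1k\sum_{i=1}^k\chi_a\big(a+\sqrt a\,R_i(y)\big).
$$
With $\mathbf Z=(Z_1,\dots,Z_k)$, let
$$
\kappa(a,a')=\mathbb E_{a'}H_a(\mathbf Z),\qquad
J(a)=\partial_{a'}\kappa(a,a')\big|_{a'=a}=\operatorname{Cov}_a\Big(H_a(\mathbf Z),\sum_{i=1}^k\log Z_i\Big).
$$
For given $k$ and $\delta$, these are known functions that do not depend on the data.

The pilot estimator uses the function
$$
g(a)=\frac{\mu_1^2}{\mu_2}=\frac{2\Gamma(a+1/2)^2}{\pi\Gamma(a)\Gamma(a+1)},\qquad \mu_p=\mathbb E_a|Z_1-Z_0|^p.
$$
Bibinger, Grüber and Jirak (2026, Section 3) show that $g'>0$ and that $g$ maps $(0,\infty)$ onto $(0,2/\pi)$. To accommodate a varying scale, we modify their estimator by the bipower device of Barndorff-Nielsen and Shephard (2004):
$$
\tilde\alpha=g^{-1}\left(\frac{\sum_{i=1}^{n-2}|\Delta_iY|\,|\Delta_{i+2}Y|}{\sum_{i=1}^n(\Delta_iY)^2}\right).
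$$
Split $Y_1,\dots,Y_{mk}$ into $m=\lfloor n/k\rfloor$ consecutive blocks $\mathbf Y_j$ of length $k$, with corresponding noise blocks $\mathbf Z_j$. Our estimator is the one-step correction
$$
\hat\alpha^*=\tilde\alpha+\frac1{J(\tilde\alpha)}\Big(\frac1m\sum_{j=1}^mH_{\tilde\alpha}(\mathbf Y_j)-\kappa(\tilde\alpha,\tilde\alpha)\Big) \tag{6}
$$
in the sense of Le Cam; see van der Vaart (1998, Section 5.7). Either estimator is set to 1 when it is undefined. The exact centring by $\kappa$ removes the bias caused by the standardization, so $k$ may grow arbitrarily slowly.

The first lemma shows that $\phi_{a,\delta}$ is insensitive, to first order, to errors in location and scale. For $a\le2$ this costs no information in the limit. The underlying reason is that $f\mapsto\mathbb E_af'(Z)$ is unbounded in $L^2$ when the Fisher information for location is infinite; compare Huber (1981, Section 4.4).

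**Lemma 1.** *For $a\in A$ and $0<\delta\le1$:*

*(i) $\mathbb E_a\phi_{a,\delta}'(Z)=\mathbb E_a[Z\phi_{a,\delta}'(Z)]=0$.*

*(ii) $|b_\delta(a)|\le C$ and $|\partial_a^lc_\delta(a)|\le C\delta^{-l}$ for $l=0,1,2$.*

*(iii) $\sup_{a\in A}\mathbb E_a\big(\phi_{a,\delta}(Z)-\phi_a(Z)\big)^2\to0$ as $\delta\to0$.*

*Proof.* (i) For bounded $f$ with bounded continuous derivative, integration by parts gives
$$
\mathbb E_a[(Z-a)f(Z)]=\mathbb E_a[Zf'(Z)]. \tag{7}
$$
By definition, $\mathbb E_a[Z\phi'_{a,\delta}(Z)]=M_1-c_\delta M_2+ab_\delta=0$ and $\mathbb E_a[Z\phi''_{a,\delta}(Z)]=-M_2+2c_\delta M_3=0$. Now apply (7) to $f=\phi'_{a,\delta}$.

(ii) We have $M_1\le1$ and $M_j\ge\mathbb E_a[Z(1+Z)^{-j}]\ge1/C$ for $j\le3$. Cauchy–Schwarz gives $M_2^2\le M_1M_3$, so $c_\delta M_2\le1/2$. Hence $b_\delta$ and $c_\delta$ are bounded.

The Gamma density $f_a$ satisfies $|\partial_a^lf_a(x)|\le C(1+|\log x|)^lf_a(x)$ for $l=1,2$. On $[\delta^3,1]$ we have $1+|\log x|\le3/\delta$, and outside this interval $x(x+\delta)^{-j}\le1$ for $j=2,3$. Therefore $|\partial_a^lM_j|\le C\delta^{-l}M_j$. The quotient rule gives the claim.

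(iii) It suffices to consider sequences $a\to a_0\in A$ and $\delta\to0$. For any small $\eta>0$, eventually $f_a\le C'(f_{a_0-\eta}+f_{a_0+\eta})$ for a constant $C'$. Dominated convergence yields $M_1\to1$ and $\mathbb E_a\log^2(1+\delta/Z)\to0$.

If $a_0>2$, it also yields
$$
M_2\to\frac1{a_0-1},\qquad M_3\to\frac1{(a_0-1)(a_0-2)},\qquad \mathbb E_a\Big(\frac1{Z+\delta}-\frac1Z\Big)^2\to0.
$$
Thus $c_\delta(a)\to c(a_0)$ and $b_\delta(a)\to b(a_0)$, and the claim follows.

If $a_0\le2$, Fatou's lemma gives $M_3\to\infty$. Splitting at $Z=t$ and using Cauchy–Schwarz,
$$
M_2\le\big(M_3\,\mathbb P_a(Z\le t)\big)^{1/2}+1/t\qquad\text{for all }t>0.
$$
Dividing by $M_3^{1/2}$, taking the upper limit and letting $t\downarrow0$ shows that $c_\delta M_2=M_2^2/(2M_3)\to0$. Consequently, $b_\delta(a)\to-1/a_0=b(a_0)$. By (7), $a\,\mathbb E_a(Z+\delta)^{-2}=M_2+2M_3$, so
$$
\mathbb E_a\Big(\frac{c_\delta}{Z+\delta}\Big)^2=\frac{c_\delta M_2(1+c_\delta)}a\to0.
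$$
Finally, $\mathbb E_a(c(a)/Z)^2$ is zero for $a\le2$ and equals $(a-2)/(4(a-1))$ otherwise. It therefore also tends to zero. ∎

Part (ii) and the properties of $r$ imply, for all $x\in\mathbb R$,
$$
|\chi_a(x)|\le C(\delta^{-1}+|x|),\qquad |\partial_a^l\partial_x^p\chi_a(x)|\le C\delta^{-1-l-p},\quad 1\le l+p\le2. \tag{8}
$$
Next we show that standardizing a block of pure noise preserves the efficient score.

**Lemma 2.** *There is $k_0=k_0(A)$ such that $\mathbb E_aS(\mathbf Z)^{-16}\le C$ for $k\ge k_0$ and $a\in A$. If $\delta\to0$ and $k\delta^6\to\infty$, then, uniformly in $a\in A$,*
$$
\mathbb E_a\Big(\sqrt k\big(H_a(\mathbf Z)-\kappa(a,a)\big)-\frac1{\sqrt k}\sum_{i=1}^k\ell_a(Z_i)\Big)^2\to0,\qquad J(a)\to I(a). \tag{9}
$$

*Proof.* 1. The Gamma density is decreasing for $a\le1$ and bounded by 1 for $a\ge1$. Hence $\mathbb P_a(|Z_2-Z_1|\le t)\le Ct^\gamma$ for $t\le1$, where $\gamma=\min(1,\min A)$. Fix an integer $d>16/\gamma$ and set $k_0=2d$.

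Form $L=\lfloor k/(2d)\rfloor$ disjoint groups of $d$ disjoint pairs of coordinates. Let $D_l$ be the sum of the squared pair differences in group $l$. Then $\mathbb P_a(D_l\le t^2)\le Ct^{d\gamma}$, so $\mathbb E_aD_l^{-8}\le C$. Writing $S=S(\mathbf Z)$, we have
$$
S^2\ge\frac1{2k}\sum_{l=1}^LD_l\ge\frac1{8d}\cdot\frac1L\sum_{l=1}^LD_l.
$$
Jensen's inequality proves the first assertion.

2. Put $V=\sqrt a/S-1$ and $U=a-\bar Z-V\bar Z$, so that $a+\sqrt aR_i(\mathbf Z)=Z_i+U+VZ_i$. By the Marcinkiewicz–Zygmund inequality, $\bar Z-a$ and $S^2-a$ are $O(k^{-1/2})$ in every $L^p$. Since $|V|\le|S^2-a|/(\sqrt aS)$, Step 1 gives $\|V\|_{L^8}+\|U\|_{L^4}\le Ck^{-1/2}$.

As $\sum_iR_i=0$, Taylor's formula and (8) yield
$$
\begin{aligned}
H_a(\mathbf Z)+ab_\delta(a)&=\frac1k\sum_i\phi_{a,\delta}(Z_i+U+VZ_i)\\
&=\frac1k\sum_i\phi_{a,\delta}(Z_i)+\frac Uk\sum_i\phi'_{a,\delta}(Z_i)+\frac Vk\sum_iZ_i\phi'_{a,\delta}(Z_i)+\mathcal R,
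\end{aligned}
$$
where $|\mathcal R|\le C\delta^{-3}(U^2+V^2\|\mathbf Z\|^2)$. By Lemma 1(i), the averages multiplying $U$ and $V$ are centred, so their $L^4$-norms are at most $C\delta^{-2}k^{-1/2}$. The last three terms therefore have $L^2$-norm at most $C\delta^{-3}/k=o(k^{-1/2})$.

Subtracting expectations and applying Lemma 1(iii) proves the first part of (9). For the second, take the covariance with $k^{-1/2}\sum_i\log Z_i$, which has variance $\psi'(a)$, and use (5). ∎

**Lemma 3.** *Under Assumption 1, $\tilde\alpha-\alpha_n=O_{\mathbb P}(\rho_n)$, where $\rho_n=(q_n/n)^{1/2}$.*

*Proof.* Write $\Delta_iY=s_i\Delta_iZ+e_i$ with $e_i=\Delta_iX+Z_{i-1}\Delta_is$. Then $n^{-1}\sum_i\mathbb Ee_i^2\le C\rho_n^2$. By Cauchy–Schwarz, dropping the $e_i$ changes each of the two averages below by $O_{\mathbb P}(\rho_n)$. The remaining summands are 3-dependent with bounded variances, and $\Delta_iZ$ is independent of $\Delta_{i+2}Z$. Thus
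$$
\frac1n\sum_i|\Delta_iY||\Delta_{i+2}Y|=\frac{\mu_1^2}n\sum_is_is_{i+2}+O_{\mathbb P}(\rho_n),\qquad
\frac1n\sum_i(\Delta_iY)^2=\frac{\mu_2}n\sum_is_i^2+O_{\mathbb P}(\rho_n).
$$
By (4), $n^{-1}\sum_is_is_{i+2}$ differs from $n^{-1}\sum_is_i^2\ge K^{-2}$ by $O(\rho_n)$. The ratio is therefore $g(\alpha_n)+O_{\mathbb P}(\rho_n)$, and $g'>0$ gives the claim. ∎

The next lemma controls the effects of the price, the scale and the pilot. Their total effect is quadratic in $\rho_n$, because the first-order terms are centred.

**Lemma 4.** *Under Assumption 1, for $k_0\le k\le n$ and $0<\delta\le1$,*
$$
J(\tilde\alpha)(\hat\alpha^*-\alpha_n)=\frac1m\sum_{j=1}^m\big(H_{\alpha_n}(\mathbf Z_j)-\kappa(\alpha_n,\alpha_n)\big)+O_{\mathbb P}\Big(\frac{k^2q_n}{\delta^3n}\Big) \tag{10}
$$
*on the event $J(\tilde\alpha)\neq0$.*

*Proof.* 1. In any dimension, the first two derivatives of $y\mapsto y/\|y\|$ have norms at most $1/\|y\|$ and $6/\|y\|^2$. Use the chain rule, (8), $\|R(z)\|=1$ and Cauchy–Schwarz. For the $p$-th derivative in direction $v$, this gives
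$$
|\partial_a^lD_v^pH_a(z)|\le C\delta^{-1-l-p}W^p,\qquad W=\frac{\|v\|}{S(z)},\quad 0\le l+p\le2. \tag{11}
$$
Consequently, whenever $z$ and $z+v$ are non-constant,
$$
\begin{aligned}
|H_a(z+v)-H_a(z)-D_vH_a(z)|&\le C\delta^{-3}W^2,\\
|\partial_aH_a(z+v)-\partial_aH_a(z)|&\le C\delta^{-3}W.
\end{aligned} \tag{12}
$$
For $W\le1/2$ this is Taylor's formula, since $S\ge S(z)/2$ on the segment from $z$ to $z+v$. For $W>1/2$, bound each term on the left separately by (11). In particular, (12) covers blocks with large jumps.

2. Let $i_0$ be the first index of block $j$, and let $Q^{(j)}$ be the part of $Q_n$ from increments within this block. By invariance, $H_a(\mathbf Y_j)=H_a(\mathbf Z_j+\mathbf v_j)$, where $\mathbf v_j$ has entries
$$
\xi_i+\omega_iZ_i,\qquad \xi_i=\frac{X_i-X_{i_0}}{s_{i_0}},\qquad \omega_i=\frac{s_i-s_{i_0}}{s_{i_0}}.
$$
Cauchy–Schwarz gives $\xi_i^2+\omega_i^2\le K^2kQ^{(j)}$, so $\|\mathbf v_j\|^2\le K^2kQ^{(j)}(1+\|\mathbf Z_j\|^2)$. For $W_j=\|\mathbf v_j\|/S(\mathbf Z_j)$, Lemma 2 yields
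$$
\sum_{j=1}^m\mathbb EW_j^2\le Ckq_n. \tag{13}
$$

Location and scale invariance imply $\sum_i\partial_iH_a(z)=0$ and $\sum_iz_i\partial_iH_a(z)=0$. Since $H_a$ is symmetric and $\mathbf Z$ is exchangeable,
$$
\mathbb E\,\partial_iH_a(\mathbf Z)=\mathbb E[Z_i\,\partial_iH_a(\mathbf Z)]=0\qquad\text{for every }i.
$$
These expectations exist by (11) and Lemma 2. Hence the variables $D_{\mathbf v_j}H_a(\mathbf Z_j)$ are independent and centred. By (11) and (13), their variances sum to at most $C\delta^{-4}kq_n$.

3. Define
$$
T(a)=\frac1m\sum_jH_a(\mathbf Y_j)-\kappa(a,\alpha_n),
$$
and let $T_0(a)$ be the same expression with $\mathbf Z_j$ in place of $\mathbf Y_j$. Step 2, (12) and $m\ge n/(2k)$ give
$$
T(\alpha_n)-T_0(\alpha_n)=O_{\mathbb P}\Big(\frac{\sqrt{kq_n}}{\delta^2m}+\frac{kq_n}{\delta^3m}\Big)=O_{\mathbb P}(k^2\delta^{-3}\rho_n^2).
$$
By (12) and (13), $T'(\alpha_n)-T_0'(\alpha_n)=O_{\mathbb P}(k\delta^{-3}\rho_n)$. Further, $T_0'(\alpha_n)$ is an average of $m$ independent centred variables bounded by $C\delta^{-2}$. Hence $T'(\alpha_n)=O_{\mathbb P}(k\delta^{-3}\rho_n)$.

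Since $|T''|\le C\delta^{-3}$ on $A$, Lemma 3 and Taylor's formula show that
$$
T(\tilde\alpha)=T_0(\alpha_n)+O_{\mathbb P}(k^2\delta^{-3}\rho_n^2).
$$

4. By (6), the left side of (10) equals
$$
T(\tilde\alpha)+\big[\kappa(\tilde\alpha,\alpha_n)-\kappa(\tilde\alpha,\tilde\alpha)-J(\tilde\alpha)(\alpha_n-\tilde\alpha)\big].
$$
With $\Lambda=\sum_{i\le k}(\log Z_i-\psi(a'))$, we have on $A\times A$
$$
|\partial_{a'}^2\kappa(a,a')|=\big|\mathbb E_{a'}\big[H_a(\mathbf Z)(\Lambda^2-k\psi'(a'))\big]\big|\le Ck\delta^{-1}.
$$
The bracket is thus $O_{\mathbb P}(k\delta^{-1}\rho_n^2)$, which proves (10). ∎

**Theorem 1.** *Let Assumption 1 hold with $q_n=o(\sqrt n)$, and let $\alpha_n\to\alpha\in(0,\infty)$. Choose $k=k_n$ and $\delta=\delta_n$ such that*
$$
\delta\to0,\qquad k\delta^6\to\infty,\qquad k^2\delta^{-3}q_n=o(\sqrt n), \tag{14}
$$
*for instance $k=\lceil(\sqrt n/q_n)^{2/5}\rceil$ and $\delta=k^{-1/7}$. Then*
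$$
\sqrt n(\hat\alpha^*-\alpha_n)=\frac1{I(\alpha_n)\sqrt n}\sum_{i=1}^n\ell_{\alpha_n}(Z_i)+o_{\mathbb P}(1)\overset d\to\mathcal N\big(0,1/I(\alpha)\big). \tag{15}
$$

*Proof.* Lemmas 2 and 3 and the continuity of $I$ give $J(\tilde\alpha)\to I(\alpha)>0$ in probability. By (14), the remainder in (10) is $o_{\mathbb P}(n^{-1/2})$. The approximation errors in (9) are centred and independent across blocks, so
$$
\sqrt{mk}\;T_0(\alpha_n)=\frac1{\sqrt{mk}}\sum_{i=1}^{mk}\ell_{\alpha_n}(Z_i)+o_{\mathbb P}(1).
$$
Since $mk/n\to1$, the expansion in (15) follows.

The law of $\ell_{\alpha_n}(Z_1)$ converges weakly to that of $\ell_\alpha(Z)$ under shape $\alpha$, and the second moments converge by (5). The squares are therefore uniformly integrable, and Lindeberg's theorem applies. ∎

For $\alpha\le2$, (15) is the expansion of the Gamma maximum likelihood estimator computed from the unobserved errors with a constant unknown scale. The estimator does not need to know on which side of 2 the parameter lies.

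For semimartingales, one can take $k=\lceil n^{1/5}\rceil$. The choice $k=\lceil\log n\rceil$ covers all $q_n=O(n^{1/2-\eta})$, $\eta>0$, simultaneously. In both cases $\delta=k^{-1/7}$. Slutsky's lemma gives
$$
\sqrt{nI(\hat\alpha^*)}\,(\hat\alpha^*-\alpha_n)\overset d\to\mathcal N(0,1),
$$
and hence confidence intervals that are asymptotically valid uniformly on compact sets of shapes.

## 4. Lower Bounds

Cases (a) and (b) of the next theorem reduce to the classical bounds for i.i.d. samples. Case (c) shows that the loss for $\alpha>2$ persists when the law of the price, including its initial value, is completely known.

**Theorem 2.** *Let $s\equiv1/\beta$, and consider one of the following models.*

*(a) $\alpha\le2$ and $\theta=(\alpha,\beta)$. The price $X$ has any fixed law and may be observed.*

*(b) $\alpha>2$ and $\theta=(\alpha,\beta,x)$. Here $X=x+X^\circ$, where $X^\circ$ has any fixed law and may be observed.*

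*(c) $\alpha>2$ and $\theta=(\alpha,\beta)$. Here $t_i^n=i/n$ and $X=\sigma B$, with known $\sigma>0$ and an unobserved standard Brownian motion $B$.*

*Let $w\ge0$ be bounded, continuous, even and non-decreasing on $[0,\infty)$. Every estimator sequence $\check\alpha_n$ satisfies*
$$
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|h|\le M}\mathbb E_{\theta+h/\sqrt n}\,w\big(\sqrt n(\check\alpha_n-\alpha)-h_1\big)\ge\int w\,\mathrm d\mathcal N\big(0,1/I(\alpha)\big).
$$
*Under the conditions of Theorem 1, $\hat\alpha^*$ attains equality.*

*Proof.* We use the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For an i.i.d. model that is differentiable in quadratic mean with nonsingular information matrix $\mathcal I$, it gives the displayed bound with variance $(\mathcal I^{-1})_{11}$. This is the reciprocal of the variance of the first score after projecting out the other scores. Independent randomization is covered by appending an ancillary uniform variable to each observation.

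(a) Revealing $X$ leaves an i.i.d. $\Gamma(\alpha,\beta)$ sample and independent ancillary data. The scores in this regular exponential family are $\log Z-\psi(\alpha)$ and $(\alpha-Z)/\beta$. By (5), $(\mathcal I^{-1})_{11}=1/I(\alpha)$.

(b) Revealing $X^\circ$ leaves an i.i.d. sample with the shifted Gamma density $f_{\alpha,\beta}(\cdot-x)$. For $\alpha>2$, the function $\sqrt{f_{\alpha,\beta}}$ is absolutely continuous on $\mathbb R$, and
$$
\int\big((\sqrt{f_{\alpha,\beta}})'\big)^2=\frac{\beta^2}{4(\alpha-2)}. \tag{16}
$$
Its translates are thus differentiable in $L^2$. Since translations are strongly continuous isometries of $L^2$, this combines with differentiability in $(\alpha,\beta)$ to give joint differentiability in quadratic mean. The additional score is $\beta(1-(\alpha-1)/Z)$. The three scores are linearly independent, and (5) again gives $(\mathcal I^{-1})_{11}=1/I(\alpha)$.

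(c) We show that adding a constant $|x|\le M/\sqrt n$ to all observations changes their law by $o(1)$ in total variation, uniformly near $(\alpha,\beta)$. With $L=\lceil\sqrt n\rceil$, write
$$
Y_i+x=\big[\sigma B_{i/n}+x\min(i/L,1)\big]+\big[\epsilon_i+x(1-i/L)_+\big].
$$
In the first bracket, $L$ Gaussian increments are shifted by $x/L$. The Kullback–Leibler divergence from the unshifted law is $nx^2/(2\sigma^2L)\to0$. By (16), the squared Hellinger distance between the shifted and unshifted noise vectors is $O(Lx^2)\to0$. The two brackets are independent, which proves the claim. Since $w$ is bounded, the bound in (b), with $X^\circ=\sigma B$ and at $x=0$, transfers to (c).

Equality for $\hat\alpha^*$ holds because Theorem 1 applies along all bounded sequences of local parameters. ∎

We now determine how rough the price may be. Let $A_0\subset(0,\infty)$ be a compact interval with non-empty interior. Let $\mathcal P_n$ consist of all models (3) with $\alpha\in A_0$ and deterministic arrays satisfying (4).

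**Theorem 3.** *Let $1\le q_n=o(n)$ and $\lambda_n=n^{-1/2}+q_n/n$.*

*(i) For suitable fixed $k$ and $\delta$, $\hat\alpha^*-\alpha=O_{\mathbb P}(\lambda_n)$ uniformly over $\mathcal P_n$. No estimator has error $o_{\mathbb P}(\lambda_n)$ uniformly over $\mathcal P_n$.*

*(ii) An estimator with $\sqrt{nI(\alpha)}(\check\alpha_n-\alpha)\overset d\to\mathcal N(0,1)$ uniformly over $\mathcal P_n$ exists if and only if $q_n=o(\sqrt n)$.*

*Proof.* Choose $A$ with $A_0$ in its interior. By Lemma 2, we can fix $k\ge k_0$ and $\delta$ such that $\inf_AJ>0$. Then (10) gives the upper bound in (i).

Fix $\alpha$ in the interior of $A_0$. If $q_n=o(\sqrt n)$, Theorem 1 provides the estimator in (ii). An error $o_{\mathbb P}(n^{-1/2})$ is impossible, since i.i.d. Gamma samples with shapes $\alpha$ and $\alpha+n^{-1/2}$ are contiguous.

Otherwise, pass to a subsequence with $q_n\ge c\sqrt n$ for some $c>0$. We randomize the signal so that it imitates noise, as in the lower bounds for variance estimation of Wang, Brown, Cai and Levine (2008). Let $0<\tau_n\le q_n/(4n)$ and $s\equiv1$, and draw $X_i$ i.i.d. from $\Gamma(\tau_n,1)$. Then
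$$
\mathbb EQ_n=2n\tau_n\le q_n/2,\qquad \operatorname{Var}(Q_n)\le3n\,\mathbb E(\Delta_1X)^4=36n\tau_n(1+\tau_n)=O(q_n).
$$
Hence $\mathbb P(Q_n>q_n)\to0$. The observations are i.i.d. $\Gamma(\alpha+\tau_n,1)$. So the model with shape $\alpha+\tau_n$ and $X\equiv0$ is, up to $o(1)$ in total variation, a mixture of models in $\mathcal P_n$ with shape $\alpha$.

For $\tau_n=q_n/(4n)\asymp\lambda_n$, an estimator cannot be within $o_{\mathbb P}(\lambda_n)$ of both shapes under this one law. This completes (i). For $\tau_n=c/(4\sqrt n)$, the variables $\sqrt n(\check\alpha_n-\alpha)$ and $\sqrt n(\check\alpha_n-\alpha-\tau_n)$ differ by $c/4$. They cannot both have centred normal limits, which completes (ii). ∎

## 5. Comparison with the Moment Estimator

The estimator of Bibinger, Grüber and Jirak (2026) is $\hat\alpha=g^{-1}(\hat\mu_1^2/\hat\mu_2)$, where $\hat\mu_p=n^{-1}\sum_i|\Delta_iY|^p$.

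**Proposition 1.** *For every $\alpha>0$, $1/I(\alpha)<\operatorname{AVAR}(\alpha)$.*

*Proof.* By the delta method, $\operatorname{AVAR}(\alpha)$ is the long-run variance of $\zeta(Z_{i-1},Z_i)$, where
$$
\zeta(x,y)=\frac{2|x-y|/\mu_1-(x-y)^2/\mu_2-1}{(\log g)'(\alpha)}.
$$
Put $\zeta_1(x)=2\,\mathbb E\zeta(x,Z)$ and $\zeta_2(x,y)=\zeta(x,y)-(\zeta_1(x)+\zeta_1(y))/2$. Since $\zeta_2$ has conditional mean zero given either argument,
$$
\operatorname{AVAR}(\alpha)=\mathbb E\zeta_1^2+\mathbb E\zeta_2^2.
$$
The last term is positive because $\zeta$ is not additive.

Keep $\zeta$ fixed and differentiate $\mathbb E\zeta(Z_0,Z_1)$ with respect to the shape, the scale and, if $\alpha>2$, the location of the common law. This gives $\operatorname{Cov}(\zeta_1,\log Z)=1$, $\operatorname{Cov}(\zeta_1,Z)=0$ and, if $\alpha>2$, $\operatorname{Cov}(\zeta_1,1/Z)=0$. Hence $\mathbb E[\zeta_1\ell_\alpha]=1$. Cauchy–Schwarz and (5) yield $\mathbb E\zeta_1^2\ge1/I(\alpha)$. ∎

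Table 1 evaluates (2) and the closed form of $\operatorname{AVAR}$ in equation (17) of Bibinger, Grüber and Jirak (2026).

**Table 1.** Asymptotic variances of the two estimators.

| $\alpha$ | $1/2$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\operatorname{AVAR}(\alpha)$ | 5.63 | 32.2 | 250 | 930 |
| $1/I(\alpha)$ | 0.341 | 1.55 | 6.90 | 50.2 |
| Ratio | 16.5 | 20.8 | 36.2 | 18.5 |

At the standard LOMN value $\alpha=1$, the exact variances are $5/(3(3-4\log2)^2)$ and $6/(\pi^2-6)$. The same formulas show that the ratio is unbounded at both ends of the parameter range:

- As $\alpha\downarrow0$, $\operatorname{AVAR}(\alpha)\sim2\alpha$, whereas $1/I(\alpha)\sim\alpha^2$.
- As $\alpha\to\infty$, $\operatorname{AVAR}(\alpha)\sim16(8\pi/3+4\sqrt3-15)\alpha^4$, whereas $1/I(\alpha)\sim6\alpha^3$.

The two estimators also behave differently when the scale varies. For equidistant times and semimartingales $X$ and $s$ with $\inf_ts_t>0$, the argument of Lemma 3 gives
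$$
\frac{\hat\mu_1^2}{\hat\mu_2}\overset{\mathbb P}\to g(\alpha)\,\frac{\big(\int_0^1s_t\,\mathrm dt\big)^2}{\int_0^1s_t^2\,\mathrm dt}.
$$
Thus $\hat\alpha$ converges to a value below $\alpha$ unless $s$ is almost everywhere constant. For example, $g(1)=1/2$ and $g(1/2)=4/\pi^2$. If $\alpha=1$ and the scale has intraday coefficient of variation $(\pi^2/8-1)^{1/2}\approx0.48$, then $\hat\alpha$ tends to $1/2$. Theorem 1 applies to this situation unchanged.

## 6. Conclusion

The optimal asymptotic variance for the tail parameter of Gamma LOMN is $1/I(\alpha)$. A single estimator attains it for all $\alpha>0$, with arbitrary semimartingale prices and a stochastic noise scale. With suitable tuning, efficiency extends to rougher paths exactly as long as $q_n=o(\sqrt n)$. Beyond that, the optimal rate is $q_n/n$.

These results are asymptotic and rely on the Gamma specification. Convergence to the limiting variance may be slow, and the finite-sample choice of $k$ and $\delta$ has not been studied here. Applying (6) to order book data would help to separate small tail parameters from intraday variation in the noise scale.
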